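# The Total Influence of Graph Elements

Claude

*Autonomous unpublished manuscript*

## Abstract

Influence functions for graph convolution score one edge or node at a time, and in experiments only a few edges receive a large score. We ask how large the sum of all the scores can be. For depth $k$ and bounded features, we prove that the total influence of the edges on one node's representation is $O(\sqrt k\log^{3/2}k)$, relative to the natural scale of that representation. The bound holds on every undirected graph, for simple graph convolution (SGC) and for ReLU networks with fixed weights. A logarithmic factor is necessary, since there are trees with total influence $\Omega(\sqrt k\log^{1/4}k)$. For node removals the worst case is $\Theta(k)$. The same upper and lower bounds hold for the parameters of a retrained SGC model and for their influence function estimates. Consequently the $j$-th most influential edge has influence $\tilde O(\sqrt k/j)$, whatever the size of the graph, and this is tight up to the logarithm.

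## 1 Introduction

Graph convolutional networks (GCNs) learn from both node features and edges (Kipf and Welling, 2017), so it is useful to know which edges a model depends on. Chen, Li, Liu and Hong (2022) adapted influence functions (Koh and Liang, 2017) to this task. For SGC (Wu et al., 2019), they estimate the parameter change caused by removing an edge or a node. They then rank the elements in order to clean or attack the graph. They also report that edge influences look roughly power-law distributed, with few edges that matter.

Their theory concerns one removal at a time, while this observation concerns all removals together. It leads to the following question:

> *How much influence can the edges of a graph have in total, and is the answer the same for its nodes?*

A first answer comes from random walks. A walk of length $k$ meets at most $k$ edges and $k$ new nodes, and only the elements it meets can divert it. This gives a total of $O(k)$. The standard example for edges, a path, gives only $\Omega(\sqrt k)$. The gap cannot be closed by linearizing, because removing an edge may close the only exit of a region and trap the walk there.

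We make three contributions.

- We show that the exponent for edges is $1/2$ on all undirected graphs (Theorem 3.1), and that the bound $O(\sqrt k)$ is nevertheless false (Theorem 3.2).
- We show that the exponent for nodes is $1$ (Proposition 3.4).
- We transfer these results to the actual and estimated changes of the model parameters. This gives a nearly optimal power-law envelope for ranked edge influences (Section 4).

## 2 Preliminaries

Norms are Euclidean. The letters $C,c$ denote positive absolute constants that may change from line to line.

**Graph Convolution.** Let $G=(V,E)$ be a finite simple undirected graph whose node features satisfy $\|\mathbf x_w\|\le1$. Let $\tilde{\mathbf A}=\mathbf A+\mathbf I$, with degree matrix $\tilde{\mathbf D}=\operatorname{diag}(d_w)$. Thus $d_w$ counts the added self-loop. Starting from $\mathbf z_w^{(0)}=\mathbf x_w$, define

$$
\mathbf z_v^{(j)}=\sigma_j\Big(\sum_w\frac{\tilde{\mathbf A}_{vw}}{\sqrt{d_vd_w}}\,\mathbf z_w^{(j-1)}\Big),\qquad 1\le j\le k, \tag{1}
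$$

and put $\mathbf z_v=\mathbf z_v^{(k)}$. Each $\sigma_j$ is a fixed, 1-Lipschitz, positively homogeneous map between Euclidean spaces. By induction $\|\mathbf z_v\|\le\sqrt{d_v}$, so $\sqrt{d_v}$ is the natural scale at $v$.

SGC is the case $\sigma_j=\mathrm{id}$. Equation (1) also covers bias-free ReLU GCNs whose weight matrices have spectral norm at most one. For other weights, the upper bounds of Section 3 are multiplied by the product of the norms.

For an edge or node $a$, let $\delta_v(-a)$ be the change in $\mathbf z_v$ when $a$ is removed and the degrees are recomputed.

**Influence Functions.** Given $N$ training nodes and $Q\ge2$ classes, SGC fits $\theta=(\mathbf W,\mathbf b)$ by minimizing

$$
F(\theta)=\frac1N\sum_{v\in V_{\rm train}}\ell_v(\theta;\mathbf z_v)+\frac\lambda2\|\theta\|^2 .
$$

Here $\lambda>0$ and $\ell_v$ is the softmax cross-entropy for the label of $v$. Let $F_a$ be the objective after removing $a$. A removed training node loses its term, and the other terms keep weight $1/N$. Let $\hat\theta$ and $\hat\theta(-a)$ be the minimizers. Following Chen et al. (2022), with the weight $1/N$ made explicit, the actual and estimated influences are

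$$
\mathcal I^*(-a)=\hat\theta(-a)-\hat\theta,\qquad
\mathcal I(-a)=-\big(\nabla^2F(\hat\theta)\big)^{-1}\nabla F_a(\hat\theta).
$$

**Additional Notations.** Let $P=\tilde{\mathbf D}^{-1}\tilde{\mathbf A}$ be the random walk matrix, and let $\tau_y\ge0$ be the hitting time of $y$. The kernel $p_s(x,y)=P^s(x,y)/d_y$ is symmetric. We write $P_e$ and $p^e_s$ for the same objects in $G-e$. A *pair* $(e,y)$ is an edge together with one of its endpoints, and the other endpoint is then always called $x$. Finally,

$$
\Phi(k)=\sqrt k\,\log^{3/2}(2k).
$$

## 3 Summing the Influence of Elements in Graphs

We treat edges in Section 3.1 and nodes in Section 3.2. Complete proofs of the first two theorems are in Appendix A.

### 3.1 Total Influence of Edge Removal

**Theorem 3.1.** *For every graph, every model (1), every $k\ge1$ and every node $v$,*

$$
\sum_{e\in E}\|\delta_v(-e)\|\le C\sqrt{d_v}\,\Phi(k).
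$$

*Proof sketch.* Telescoping over the layers bounds the effect of $e$ by

$$
\Sigma_e=\sum_{y\in e}\sum_{j=0}^k p_j^e(v,y)\,b_j(e,y). \tag{2}
$$

Here $b_j(e,y)$ measures how far the message arriving at $y$ along $e$ is from the average message. The squares $b_j^2$ have a bounded sum when weighted by the original kernel $p_j$. In (2), however, every edge has its own kernel $p^e_j$, which can be much larger.

We compare the kernels at each dyadic time scale. If removing $e$ makes the walk return to $y$ much more often, then $e$ carries a constant fraction of the electrical current from every node of a region around $y$. These regions have logarithmic weighted overlap. We can therefore charge the extra returns to the time that the original walk spends in them. ∎

**Theorem 3.2.** *For every sufficiently large $k$, there are a tree, scalar features in $\{0,1\}$ and a leaf $v$ for which SGC satisfies*

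$$
\sum_{e\in E}|\delta_v(-e)|\ge c\sqrt k\,\log^{1/4}k .
$$

*Proof sketch.* The walk crosses a sequence of paths of length $m$. Stars attached at dyadic positions raise the mean crossing time to order $m^2\sqrt{\log m}$, while its variance remains $O(m^4)$. Removing an edge delays the walk, and the expected delays sum to order $km$. The travel time has standard deviation $O(m\sqrt k/\log^{1/4}m)$, so features that record arrival detect these delays. ∎

**Remark 3.3.** **(1)** The proof of Theorem 3.1 also applies to row normalization, without the factor $\sqrt{d_v}$. In particular, every $f:V\to[-1,1]$ satisfies

$$
\sum_{e\in E}|P_e^kf(v)-P^kf(v)|\le C\Phi(k).
$$

The lower bound of Theorem 3.2 holds for this sum too. **(2)** If $p^e$ is replaced by $p$ in (2), as in a first-order expansion, then Cauchy–Schwarz bounds the total by $\sqrt{2(k+1)}$. The logarithm in Theorem 3.2 is thus an effect of removing edges completely.

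### 3.2 Total Influence of Node Removal

Removing a node deletes all of its edges at once. This can have much more effect than deleting them separately.

**Proposition 3.4.** *In the setting of Theorem 3.1,*

$$
\sum_{w\ne v}\|\delta_v(-w)\|\le(2k+3)\sqrt{d_v}.
$$

*For $k\ge10$, there is an SGC instance with scalar features and $d_v=2$ in which $\lfloor k/10\rfloor$ nodes $w\ne v$ each have $|\delta_v(-w)|\ge1/5$.*

*Proof.* Put $u_j(x)=\mathbf z_x^{(k-j)}/\sqrt{d_x}$. By homogeneity,

$$
u_j(x)=\sigma_{k-j}\big(Pu_{j+1}(x)\big),\qquad \|u_j(x)\|\le1. \tag{3}
$$

For $x\ne w$, let $\epsilon_j(x)$ be the norm of the change in $u_j(x)$ when $w$ is removed. The removal redistributes transition mass $P(x,w)$, so

$$
\epsilon_j(x)\le\sum_{x'\ne w}P(x,x')\epsilon_{j+1}(x')+2P(x,w).
$$

Also $\epsilon_k(x)\le P(x,w)$, since $(d-1)^{-1/2}-d^{-1/2}\le1/d$ for $d\ge2$. Hence $\epsilon_0(v)\le2\,\mathbb P_v(\tau_w\le k+1)$, and these bounds sum over $w\ne v$ to at most $2(k+1)$. The changes in the prefactor of $\mathbf z_v=\sqrt{d_v}\,u_0(v)$ contribute at most

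$$
(d_v-1)\big(\sqrt{d_v}-\sqrt{d_v-1}\big)\le\sqrt{d_v}. \tag{4}
$$

For the example, take nodes $o_1,\dots,o_n$ with $n=\lfloor k/10\rfloor$. Give $o_i$ and $o_{i+1}$ a set of $B^i$ new common neighbors. Attach the leaf $v$ to $o_1$, and attach $B^n$ marked leaves to $o_n$. Marked leaves have feature 1 and all other nodes have feature 0. Then $z_v$ is the probability that the walk from $v$ is at a marked leaf at time $k$.

As $B\to\infty$, the walk converges to a chain that moves from $o_i$ to $o_{i+1}$ in mean time 5. It reaches $o_n$ in mean time $2+5(n-1)\le k/2$, hence before time $k$ with probability at least $1/2$. At $t\ge1$ steps after arrival, it is at a marked leaf with probability

$$
\chi(t)=\tfrac23\big(1-(-\tfrac12)^t\big)\in[\tfrac12,1]. \tag{5}
$$

So $z_v\ge1/5$ for large $B$. Removing any $o_i$ makes $z_v=0$. ∎

## 4 Theoretical Bounds for Model Parameters

We now pass from representations to the trained SGC model. Let $\bar d$ be the mean of $d_v$ over the training nodes. In this section, $C_1,c_1>0$ depend only on $\lambda$ and $Q$.

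**Theorem 4.1.** *For both $\mathcal J=\mathcal I^*$ and $\mathcal J=\mathcal I$,*

$$
\sum_{e\in E}\|\mathcal J(-e)\|\le C_1\bar d\,\Phi(k),\qquad
\sum_{w\in V}\|\mathcal J(-w)\|\le C_1\bar d\,k .
$$

*For every $N$ and all sufficiently large $k$, there are instances with $\bar d=2$ in which the first sum is at least $c_1\sqrt k\log^{1/4}k$. There are also such instances in which the second sum is at least $c_1k$.*

*Proof.* Strong convexity gives $\|\mathcal J(-a)\|\le\|\nabla F_a(\hat\theta)\|/\lambda$. From $F(\hat\theta)\le F(0)$ we get $\|\hat\theta\|^2\le2\lambda^{-1}\log Q$.

The gradient of $\ell_v(\cdot\,;\mathbf z)$ at $\hat\theta$ is $\gamma(\mathbf z)=(\mathbf z\rho^\top,\rho)$, where $\rho=\rho(\mathbf z)$ is the softmax output minus the label vector. The map $\rho$ is bounded by $\sqrt2$ and is $\|\hat\theta\|$-Lipschitz. Therefore $\|\gamma(\mathbf z_v)\|\le2\sqrt{d_v}$ and

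$$
\|\gamma(\mathbf z_v+\delta)-\gamma(\mathbf z_v)\|\le\big(\sqrt2+\|\hat\theta\|\sqrt{1+d_v}\big)\|\delta\|.
$$

Since $\nabla F(\hat\theta)=0$, the upper bounds follow from Theorem 3.1 and Proposition 3.4.

For the lower bounds, take $N$ disjoint copies of an instance with scalar features and $d_v\le3$, and train on the copies of $v$. All Hessians are at most $(\lambda+4)\mathbf I$, so $\|\mathcal J(-a)\|\ge\|\nabla F_a(\hat\theta)\|/(\lambda+4)$. The logits are bounded, so $\|\rho\|\ge c_1$. Writing $\rho'=\rho(z')$, the identity

$$
(z'-z)\rho'=(z'\rho'-z\rho)-z(\rho'-\rho)
$$

gives $\|\gamma(z')-\gamma(z)\|\ge c_1|z'-z|$. Hence every element $a\ne v$ in the copy containing $v$ satisfies

$$
\|\mathcal J(-a)\|\ge c_1|\delta_v(-a)|/N. \tag{6}
$$

Apply (6) to the examples of Section 3 and sum over the copies. ∎

**Corollary 4.2.** *The $j$-th largest of the numbers $\|\mathcal J(-e)\|$ is at most $C_1\bar d\,\Phi(k)/j$. For all large $k$ and all $j\ge\sqrt k$, it is at least $c_1\sqrt k/j$ in some instance with $\bar d=3$.*

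*Proof.* The upper bound follows from Theorem 4.1. For the lower bound, put $v$ at position 0 of the path on $\{-2k,\dots,2k\}$. Give feature 1 to positions at least $m=\lfloor\sqrt k\rfloor$ and feature 0 to the rest. The central limit theorem gives $z_v\ge c$. Removing any of the $m$ edges between $0$ and $m$ makes $z_v=0$. Apply (6) with $N=\lceil j/m\rceil$. ∎

**Remark 4.3.** **(1)** The bounds do not depend on $|V|$, $|E|$, $N$, the feature dimension or the degrees of unlabeled nodes. **(2)** At most $C_1\bar d\,\Phi(k)/\varepsilon$ edges can individually move the parameters by $\varepsilon$. Influential edges are therefore scarce in every large graph with bounded $\bar d$, in line with the observation of Chen et al. (2022). **(3)** Corollary 4.2 is an envelope. It does not assert that a particular dataset follows a power law.

## 5 Related Works

**Influence Functions and Unlearning.** Chen et al. (2022) bound the estimation error for one removal. Wu et al. (2023) and Heo et al. (2025) develop estimators for more general networks. Chien et al. (2022) and Yi and Wei (2025) prove worst-case bounds for individual removals in linear models, but sums of such bounds grow with the graph. Stability bounds for GCNs (Kenlay et al., 2021; Zhang et al., 2025) control the whole embedding through global norms of the features, which also grow with the graph.

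**Random Walks under Edge Removal.** To our knowledge, the best previous graph-independent bound on the sum in Remark 3.3 is $O(k)$. It follows by resampling only those walks that use the deleted edge, a standard device in dynamic graph algorithms (Bahmani et al., 2010; Durfee et al., 2018). We use this coupling in Appendix A, and the upper bound in Proposition 3.4 adapts it. Our lower bound borrows an idea of Peres and Sousi (2015), also used by Norris et al. (2017): masses inversely proportional to their distance from the end of a path make the hitting time concentrate.

**Total Influence.** Up to division by $|E|$, our edge sums are average sensitivities in the sense of Varma and Yoshida (2019). Obtaining a square root from a variance budget is familiar from decision trees (O'Donnell and Servedio, 2007). Schild et al. (2018) bound a different $\ell_1$ sum over edges, that of transfer currents, in terms of $\log|V|$. The main new ingredient here is Lemma A.3, which controls all the graphs $G-e$ simultaneously.

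## 6 Conclusions

In the worst case, the edges of a graph have total influence $k^{1/2+o(1)}$ and its nodes have total influence $\Theta(k)$. This holds for representations, retrained parameters and influence function estimates. For edges a logarithmic correction is necessary. We have placed its exponent between $1/4$ and $3/2$ and have not determined it. We have not optimized the constants, and our lower-bound graphs are very large.

## Appendix A: Proofs

### A.1 Green Functions under Edge Removal

Fix $v$ and $k$. A *scale* is a power of two $T$ with $2\le T\le4k$. Throughout this subsection we fix a scale. Put $q=1-1/T\ge1/2$ and

$$
g=\sum_{s\ge0}q^sp_s=\big(q\mathbf L+\tilde{\mathbf D}/T\big)^{-1},\qquad \mathbf L=\tilde{\mathbf D}-\tilde{\mathbf A}.
$$

Define $g^e$ in the same way in $G-e$. Call an edge *steep for $w$* if $g(w,\cdot)$ differs by at least $1/4$ at its two endpoints. Its *height* is the larger of the two values.

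**Lemma A.1.** *The following hold in every graph, and hence also in $G-e$.*

*(a) $\sum_xd_xg(w,x)=T$, and $g(w,y)=\mathbb E_w[q^{\tau_y}]\,g(y,y)\le g(y,y)\le T$.*

*(b) The function $g(w,\cdot)$ changes by at most 2 along an edge. At most $8\sqrt T$ edges are steep for $w$, and the reciprocals of their heights sum to at most $C\log T$.*

*(c) For $T/2-1\le s\le T-1$ and all nodes $x,y$,*

$$
p_s(x,y)\le\frac{11}{T}\sqrt{g(x,x)g(y,y)},\qquad \sum_{l=0}^sp_l(y,y)\ge\frac{g(y,y)}5 .
$$

*Proof.* Part (a) follows from the series and the Markov property.

For (b), sum the equation $(q\mathbf L+\tilde{\mathbf D}/T)g(w,\cdot)=\mathbf 1_w$ over a set $\{g(w,\cdot)>t\}$. This shows that the drops along the edges leaving the set sum to at most $1/q\le2$. The first claim follows, and each level $t$ is crossed by at most 8 steep edges.

Order the heights as $t_1\le\dots\le t_n$. The first $j$ steep edges span subintervals of $[0,t_j]$ of total length at least $j/4$. So $t_j\ge j/32$. By (a), $\sum_jt_j\le T$. Hence $n\le8\sqrt T$ and $\sum_j1/t_j\le C\log T$.

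For (c), let $a=\lfloor s/2\rfloor$, so that $a+1\ge T/4$. By the spectral theorem, $p_{2l}(y,y)$ is nonincreasing in $l$, and

$$
p_l(x,y)\le\sqrt{p_{2a}(x,x)\,p_{2a}(y,y)}\qquad(l\ge2a).
$$

Thus $\sum_{l\le s}p_l(y,y)\ge\frac T4p_{2a}(y,y)$. Since $q^s\ge\exp(-1)$, we get $p_{2a}(y,y)\le11g(y,y)/T$, which proves the first inequality. The second follows from

$$
\sum_{l>s}q^lp_l(y,y)\le Tp_{2a}(y,y)\le4\sum_{l\le s}p_l(y,y).\qquad∎
$$

**A coupling.** Fix a pair $(e,y)$. Split $h_i(y)=\mathbb P_v(\tau_y=i)$ as $\alpha_i+\beta_i$, where $\beta_i$ is the part in which the last step uses $e$. Let $h(y)$, $\alpha$ and $\beta$ be the corresponding sums over $0\le i\le k$. The quantities $\alpha_i,\beta_i,\alpha,\beta$ depend on the pair.

Let the walk on $G-e$ copy the walk on $G$ until time $\tau_y$. If the last step uses $e$, resample that step from $P_e(x,\cdot)$. Afterwards continue according to $P_e$. This produces the correct law, because $\frac1{d_x}+\frac1{d_x(d_x-1)}=\frac1{d_x-1}$. Consequently

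$$
p^e_j(v,y)=\sum_{i\le j}\Big(\alpha_i\,p^e_{j-i}(y,y)+\beta_i\,p^e_{j-i+1}(x,y)\Big). \tag{7}
$$

Write $R_y=g(y,y)$ and $r_y=g^e(y,y)$, and define $R_x,r_x$ likewise. From any starting node, the coupled walk on $G$ reaches $y$ no later than the walk on $G-e$. Lemma A.1(a) therefore gives

$$
g(w,y)/R_y\ge g^e(w,y)/r_y. \tag{8}
$$

Call the pair *fragile* if $r_y>32R_y$. For a fragile pair, define

$$
U=U(e,y)=\{w:g^e(w,y)>r_y/2\}.
$$

**Lemma A.2.** *Let $(e,y)$ be fragile.*

*(a) $r_y>16$ and $R_x\le5R_y$.*

*(b) Every $w\in U$ has $g(w,y)-g(w,x)>1/4$. In particular, $x\notin U$.*

*(c) The pair $(e,x)$ is not fragile.*

*(d) If $y$ is connected in $G-e$ to a node outside $U$, then $|U|\ge r_y/4$ and $r_y^2\le8T$.*

*Proof.* Put $\eta=\mathbf 1_y-\mathbf 1_x$. Removing $e$ subtracts $q\eta\eta^\top+(\mathbf 1_x\mathbf 1_x^\top+\mathbf 1_y\mathbf 1_y^\top)/T$ from $g^{-1}$. The resolvent identity and the entrywise bound $g^e\le T$ give

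$$
g^e(w,y)\le q\big(g(w,y)-g(w,x)\big)\big(r_y-g^e(x,y)\big)+2g(w,y)+g(w,x). \tag{9}
$$

Note that $0\le r_y-g^e(x,y)\le r_y$.

(a) Taking $w=y$ gives $r_y\le R_yr_y+3R_y$. If $R_y\le1/2$, then $r_y\le6R_y$, contrary to fragility. So $R_y>1/2$ and $r_y>16$. Also $R_x\le g(x,y)+2\le R_y+2\le5R_y$.

(b) The last two terms of (9) total at most $7R_y<r_y/4$. This gives the inequality for $w\in U$. The inequality fails at $w=x$, because $g(x,y)\le g(x,x)$.

(c) At $w=y$, the same estimate gives $q(R_y-g(x,y))>3/4$. If both pairs were fragile, adding the two inequalities would give $q\,\eta^\top g\eta>3/2$. But $g^{-1}\succeq q\eta\eta^\top$ implies $q\,\eta^\top g\eta\le1$.

(d) Follow a simple path in $G-e$ from $y$ to a node outside $U$. By Lemma A.1(b), its nodes with indices $0\le i<r_y/4$ lie in $U$. Lemma A.1(a) then gives $T\ge|U|r_y/2\ge r_y^2/8$. ∎

Let $\iota_e=0$ if $e$ is a bridge, and $\iota_e=1$ otherwise.

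**Lemma A.3.** *Summing over the pairs whose edge is not steep for $v$,*

$$
\mathcal C_T:=\sum_{(e,y)}\frac{\alpha r_y^2+\iota_e\beta r_xr_y}{R_y}\le Ck\log T .
$$

*Proof.*

*Step I: An occupation measure.* Put $\zeta=1-1/(4k)$ and $\nu(w)=\sum_{t\ge0}\zeta^tP^t(v,w)$. Then $\nu(V)=4k$. Since $\zeta\ge q$ and $\zeta^k\ge1/2$, the Markov property gives, for all $w$ and $y$,

$$
\nu(w)\ge\tfrac12h(y)\,d_w\,g(y,w). \tag{10}
$$

Taking $w=y$ yields

$$
\sum_{\text{all }(e,y)}h(y)R_y\le8k. \tag{11}
$$

If $w\in U(e,y)$, then by Lemma A.2(b) the edge $e$ is steep for $w$, with upper endpoint $y$ and height at most $R_y$. Lemma A.1(b) now gives

$$
\sum_{\text{fragile }(e,y)}\frac{\nu(U)}{R_y}
=\sum_w\nu(w)\sum_{(e,y):\,w\in U(e,y)}\frac1{R_y}\le Ck\log T. \tag{12}
$$

We charge every term of $\mathcal C_T$ to (11) or (12).

*Step II: The terms with $\alpha$.* A non-fragile pair contributes at most $32^2h(y)R_y$, which is covered by (11).

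Let $(e,y)$ be fragile with $\alpha>0$. Since $e$ is not steep for $v$, we have $v\notin U$. Since $\alpha>0$, the nodes $v$ and $y$ are connected in $G-e$. Thus $r_y^2\le8T$ by Lemma A.2(d).

Put $\psi=g^e(\cdot,y)$ and $\Psi=(\psi-3r_y/4)_+^2$. Away from $y$, we have $P_e\psi-\psi=\psi/(T-1)\le2r_y/T$. The increments of $\psi$ in $G-e$ are at most 2. Taylor's inequality therefore gives, away from $y$,

$$
P_e\Psi-\Psi\le2\cdot\frac{r_y}4\cdot\frac{2r_y}T+4\le12 .
$$

Outside $U$ we have $P_e\Psi=0$, because $r_y/2+2\le3r_y/4$.

Run the walk on $G$ from $v$ for $k$ steps. Kill it if it crosses $e$, and otherwise stop it on reaching $y$. Its transition probabilities away from $y$ are at most those of $P_e$. Since $\Psi\ge0$, $\Psi(v)=0$ and $\Psi(y)=r_y^2/16$, we obtain

$$
\frac{\alpha r_y^2}{16}\le12\sum_{t<k}P^t(v,U)\le24\,\nu(U).
$$

These pairs are covered by (12).

*Step III: The terms with $\beta$.* We have $\beta\le\min(h(x),h(y))$. If $(e,y)$ is not fragile, then $\beta r_xr_y/R_y\le32h(x)r_x$. If it is fragile, then $r_x\le32R_x\le160R_y$ by Lemma A.2(a,c), and the term is at most $160h(y)r_y$.

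It remains to bound the sum of $h(y)r_y$ over pairs whose edge is not a bridge. Non-fragile pairs are covered by (11). For a fragile pair, $y$ is connected in $G-e$ to $x\notin U$, so $|U|\ge r_y/4$. By (8), $g(w,y)\ge R_y/2$ on $U$. Summing (10) over $U$ gives

$$
h(y)r_y\le16\,\nu(U)/R_y ,
$$

which is covered by (12). ∎

### A.2 Proof of Theorem 3.1

*Step I: Reduction to (2).* Take $u_j$ as in (3). For $0\le j<k$, define

$$
b_j(e,y)=\|u_{j+1}(x)-Pu_{j+1}(y)\|.
$$

Set $b_k=1$, and $b_j=0$ for $j>k$. Let $\epsilon_j(w)$ be the norm of the change in $u_j(w)$ when $e$ is removed.

For any function $u$, the difference $(P_e-P)u$ vanishes off $e$ and equals $(Pu(y)-u(x))/(d_y-1)$ at $y\in e$. With $\epsilon_{k+1}=0$, it follows that

$$
\epsilon_j(w)\le P_e\epsilon_{j+1}(w)+\sum_{y\in e}\mathbf 1_{w=y}\,\frac{b_j(e,y)}{d_y-1},\qquad 0\le j\le k .
$$

The case $j=k$ accounts for the change of degree in $u_k(y)=\mathbf x_y/\sqrt{d_y}$. Iterating gives $\epsilon_0(v)\le\Sigma_e$, and trivially $\epsilon_0(v)\le2$. By (4), it suffices to prove

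$$
\sum_e\min(2,\Sigma_e)\le C\Phi(k).
$$

Let $E_0$ be the set of edges that are steep for $v$ at some scale. Lemma A.1(b) gives $|E_0|\le\sum_T8\sqrt T\le C\sqrt k$. We may therefore restrict attention to $e\notin E_0$.

*Step II: A variance budget.* We have $\|u_j(y)\|\le\|Pu_{j+1}(y)\|$. So for $j<k$, the variance identity gives

$$
\frac1{d_y}\sum_{e\ni y}b_j(e,y)^2\le\big(P\|u_{j+1}\|^2\big)(y)-\|u_j(y)\|^2 .
$$

Fix $t\ge0$. Average this inequality against $P^{j-t}(v,y)$ and telescope over $t\le j<k$. The result is at most 1, and the term $j=k$ adds at most 1. Thus

$$
\sum_{(e,y)}\sum_{j\ge t}p_{j-t}(v,y)\,b_j(e,y)^2\le2. \tag{13}
$$

For a scale $T$, let $I_T=\{T/2-1,\dots,T-2\}$. Decomposing at $\tau_y$ and using Lemma A.1(c), we get

$$
\sum_{t=0}^{\min(j,T-1)}p_{j-t}(v,y)\ \ge\sum_{i:\,j-i\in I_T}h_i(y)\sum_{l=0}^{j-i}p_l(y,y)\ \ge\ \frac{R_y}5\sum_{i:\,j-i\in I_T}h_i(y).
$$

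Summing (13) over $0\le t<T$ therefore yields

$$
\sum_{(e,y)}\sum_{i=0}^k\sum_{s\in I_T}(\alpha_i+\beta_i)R_y\,b_{i+s}(e,y)^2\le10T. \tag{14}
$$

*Step III: Summation over scales.* Substitute (7) into (2), and group the terms according to the block $I_T$ containing $s=j-i$. These blocks cover $\{0,\dots,k\}$. If $e$ is a bridge, then $p^e_{s+1}(x,y)=0$. By Lemma A.1(c) in $G-e$, the block $I_T$ contributes at most

$$
\frac{11}T\sum_{e\notin E_0}\sum_{y\in e}\sum_{i=0}^k\sum_{s\in I_T}\big(\alpha_ir_y+\iota_e\beta_i\sqrt{r_xr_y}\big)\,b_{i+s}(e,y).
$$

Apply Cauchy–Schwarz, using (14), $|I_T|=T/2$ and Lemma A.3. The contribution is at most

$$
\frac{11}T\sqrt{10T}\,\sqrt{T\mathcal C_T/2}\le C\sqrt{k\log T}.
$$

There are at most $\log_2(4k)$ scales, so the total is at most $C\Phi(k)$. ∎

### A.3 Proof of Theorem 3.2

We use the standard formulas for return times and expected visits of a network random walk (Lyons and Peres, 2016, Chapter 2).

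*Step I: A gadget.* Let $m=2^L$ be the largest power of two with $m^5\le k$. A *gadget* is a path $0,1,\dots,m$ with

$$
a_j=\big\lceil2^{-j}m^2/\sqrt L\big\rceil
$$

leaves attached at node $m-2^j$, for each $0\le j<L$.

Consider the walk on the gadget with self-loops everywhere except at 0. Thus node 0 has degree 1. Let $J_i$ be the sum of the degrees on the side of the edge $\{i-1,i\}$ that contains 0. Then

$$
J_i=3i-2+3\sum_{j:\,2^j\ge m-i+1}a_j\ \le\ C\Big(m+\frac{m^2}{\sqrt L\,(m-i+1)}\Big).
$$

The mean passage time from $i-1$ to $i$ is $J_i$. Each $a_j$ occurs in exactly $2^j$ of the $J_i$. The passage time $S$ from 0 to $m$ therefore has integer mean

$$
\mu=\sum_{i=1}^mJ_i=\Theta(m^2\sqrt L).
$$

Let $\varphi(w)$ be the mean hitting time of $m$ from $w$, and write $(X_t)$ for the walk. Then $\varphi(X_t)+t$, stopped at $S$, is a martingale. Hence $\operatorname{Var}S$ is at most the expected sum of the squared increments of $\varphi(X_t)$.

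The edge $\{i-1,i\}$ is crossed $2(m-i)+1$ times on average, and each crossing changes $\varphi$ by $J_i$. Every other step changes $\varphi$ by at most 2. Therefore

$$
\operatorname{Var}S\le2\sum_{i=1}^m(m-i+1)J_i^2+4\mu\le Cm^4. \tag{15}
$$

For $2\le i\le m$, let $D_i$ be the return time to 0 after $\{i-1,i\}$ is removed. Its mean is $J_i-1$. All mean hitting and return times to 0 in that component are at most $Cm^3$. Since $D_i^2\le2\sum_{t<D_i}(D_i-t)$, the Markov property gives

$$
\mathbb ED_i^2\le Cm^3\,\mathbb ED_i. \tag{16}
$$

*Step II: The tree.* Put $n=\lfloor k/(2\mu)\rfloor$. For integers $B\ge2$ and $\kappa\le k$, build a tree as follows.

1. Attach the leaf $v$ to the root of a complete $B$-ary tree of depth $k-\kappa$. The bottom nodes of this tree are the *hubs* of level 0.
2. Give every hub of level less than $n$ its own $B$ gadgets, each with node 0 at that hub. Their nodes $m$ are the hubs of the next level.
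3. Give every hub of level $n$ its own $B$ marked leaves.

Marked leaves have feature 1 and all other nodes have feature 0. Both $v$ and the marked leaves have degree 2. So $z_v$ is the probability of being at a marked leaf at time $k$, and this remains true after a gadget edge is removed.

Fix $k$ and let $B\to\infty$. With probability tending to one, every step from a hub or from a node of the initial $B$-ary tree enters a previously unvisited child branch. The limiting chain reaches level $n$ at time $k-\kappa+Z$. Here $Z$ is the sum of a geometric variable of mean 2 and $n$ copies of $S$, all independent. Extend (5) by $\chi(t)=0$ for $t\le0$. Then $z_v\to\mathbb E\chi(\kappa-Z)$.

Let $M$ be the number of gadget entries made by the limiting chain before it reaches level $n$. Each entry leads to the next level with probability $1/m$. So $\mathbb EM=nm$ and $\mathbb EM^2\le2(nm)^2$.

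For $2\le i\le m$, let $E_i$ be the set of all copies of the edge $\{i-1,i\}$. We claim that

$$
\lim_{B\to\infty}\ \sum_{e\in E_i}\big(-\delta_v(-e)\big)
=\Lambda_i(\kappa):=\mathbb E\Big[M\big(\chi(\kappa-Z)-\chi(\kappa-Z-D_i)\big)\Big], \tag{17}
$$

where $D_i$ is independent of $(M,Z)$.

To see this, note that the walks on $G$ and $G-e$ agree until they first enter the gadget containing $e$. Condition on this entry being the step from time $t<k$ to time $t+1$. By symmetry, the conditional effect of the removal depends only on $t$, $i$ and the level of the gadget. The entry probabilities, summed over the gadgets of that level, converge to the probability that the limiting chain makes such an entry at time $t$.

In the limit, the walk on $G-e$ returns to the hub after time $D_i$ and starts afresh. Its arrival at level $n$ is therefore delayed, in law, by an independent copy of $D_i$. Summing over the finitely many times and levels gives (17), because entries at times $t\ge k$ contribute zero to its right side.

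*Step III: Choice of $\kappa$.* By (15) and Chebyshev's inequality, there is an absolute constant $K$ such that, for $\omega=\lceil Km^2\sqrt n\rceil$, the event

$$
\mathcal G=\{|Z-\mathbb EZ|\le\omega\}
$$

has probability at least $199/200$. Cauchy–Schwarz then gives $\mathbb E[M\mathbf 1_{\mathcal G^c}]\le nm/10$.

As $k\to\infty$, we have $\omega/k\to0$ and $\omega/m^3\to\infty$. Using (16) and $\min(D,\omega)\ge D-D^2/(4\omega)$, we get

$$
\mathbb E\min(D_i,\omega)\ge\tfrac12\mathbb ED_i
$$

for large $k$. Put $\kappa_0=\mathbb EZ-\omega$ and $\kappa_1=\mathbb EZ+2\omega$. These are integers, and $\kappa_1\le k$ for large $k$. Telescoping gives

$$
\sum_{\kappa=\kappa_0+1}^{\kappa_1}\big(\chi(\kappa-Z)-\chi(\kappa-Z-D_i)\big)
=\sum_{s=0}^{D_i-1}\big(\chi(\kappa_1-Z-s)-\chi(\kappa_0-Z-s)\big).
$$

By (5), the right side is at least $\frac12\min(D_i,\omega)$ on $\mathcal G$. It is always at least $-D_i$. Hence

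$$
\sum_{\kappa=\kappa_0+1}^{\kappa_1}\Lambda_i(\kappa)\ge\Big(\frac9{10}\cdot\frac14-\frac1{10}\Big)nm\,\mathbb ED_i=\frac{nm}8\,\mathbb ED_i .
$$

Finally, $\sum_{i=2}^m\mathbb ED_i=\mu-m$. One of the $3\omega$ values of $\kappa$ therefore satisfies

$$
\sum_{i=2}^m\Lambda_i(\kappa)\ge\frac{nm(\mu-m)}{24\,\omega}\ge c\,\frac{\sqrt{k\mu}}m\ge c\sqrt k\,L^{1/4}.
$$

Fix this $\kappa$ and take $B$ sufficiently large in (17). Since $L=\Theta(\log k)$, the theorem follows. ∎
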